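# A Direct Sensitivity Analysis for Piecewise-Affine Approximations of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the objective of a Nonlinear Program (NLP) by a PieceWise-Affine (PWA) function displaces its minimizers. Gharavi, Liu, De Schutter and Baldi stated a bound on this displacement, derived from an analysis of the convexity modulus. This paper shows that the bound is false with its printed slope constant, even in one dimension. We correct the constant and prove the bound in a few lines, in every dimension and with half the error term, by restricting the approximation to one line segment. A second short argument determines all constants for which the bound is valid. It therefore proves the printed statement for exactly those approximations for which it is true. The Eggholder function illustrates the results.

**Index Terms:** Perturbation Analysis, Nonlinear Programming, Piecewise-Affine Functions, Error Bounds

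## I. Introduction

NLPs arising in optimization-based control are often too expensive to solve online. One remedy is to minimize a PWA approximation of the objective and to use the result as a suboptimal solution or a warm start. This calls for a *confidence radius*, that is, a guaranteed bound on the distance between the approximate and the true minimizer.

Such bounds have been obtained from growth conditions for general problems [2], [3], and from a convexity modulus for bounded perturbations of convex functions [4]. Linear growth of polyhedral functions away from their minimizers goes back to Hoffman [5]. It underlies the theory of weak sharp minima [6] and extends to non-convex PWA functions [7]. The closest work is that of Gharavi, Liu, De Schutter and Baldi [1], whose Theorem 3 states a radius in terms of the approximation error, the largest subregion diameter, and a slope constant $c_1$. Their derivation combines a theorem of Phu [4] with three lemmas and a proposition on the convexity modulus. We know of no other proof of that theorem, and of no earlier correction.

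In this paper, we give a proof that needs no modulus, no Lagrange multipliers and no external theorem. One qualification is unavoidable: **Theorem 3 of [1] is false as printed**, so it cannot be proved verbatim. We establish two statements in its place:

1. Under the hypotheses of [1], the bound holds in a stronger form once $c_1$ is measured at the subregions containing the minimizer (Theorem 1).
2. With the printed $c_1$, the bound holds for all objectives if and only if $c_1$ is at most an explicit threshold (Proposition 1).

The tools are classical. Combining a comparison of objective values with a growth estimate is the standard scheme of [2], [3]. Using convexity along a ray to confine a minimizer is familiar from Hjort and Pollard [8], and reduction to vertices is routine in linear programming. Our contribution consists of the counterexamples, the constants, and the resulting short proofs.

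Section II fixes the setting. Section III recalls the claim of [1] and refutes its printed form. Section IV contains both proofs, Section V illustrates the results, and Section VI concludes.

*Notation:* We write $\mathcal I_P=\{1,\dots,P\}$ and use the Euclidean norm $\|\cdot\|$. A minimum over the empty set is $+\infty$, and $\Delta/\infty=0$.

## II. Preliminaries

### A. Representation of Continuous PWA Functions

Let $\mathcal D\subset\mathbb R^n$ be a finite union of polytopes. As in [1], a continuous PWA function on $\mathcal D$ is given in Max-Min-Plus-Scaling form,

$$
f=\min_{p\in\mathcal I_P}f_p,\qquad f_p(x)=\max_{q\in\mathcal I_{Q_p}}\big(a_{p,q}^Tx+b_{p,q}\big).
$$

We fix $p$ and abbreviate the pieces of $f_p$ as $\ell_q(x)=a_q^Tx+b_q$. The region of $f_p$ and its subregions, denoted $\mathcal C_{p,.}$ and $\mathcal C_{p,q}$ in [1], are

$$
\mathcal C=\{x\in\mathcal D\mid f(x)=f_p(x)\},\qquad
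\mathcal C_q=\{x\in\mathcal C\mid f_p(x)=\ell_q(x)\}.
$$

Empty subregions are discarded, and we set

$$
d=\max_q\operatorname{diam}(\mathcal C_q).
$$

Each $\mathcal C_q$ is obtained from $\mathcal D$ and closed half-spaces by finitely many unions and intersections, so it is a finite union of polytopes. Its convex hull is thus a polytope whose vertices lie in $\mathcal C_q$. Let $\mathcal V$ be the finite set of these vertices, over all $q$.

The region $\mathcal C$ is taken to be convex in [1, Sec. II]. We use this hypothesis in Theorem 1, but not in Lemma 1 or Proposition 1.

### B. Sensitivity of the Objective Value

Let $F:\mathcal D\to\mathbb R$ be any function with

$$
\Delta=\sup_{x\in\mathcal C}|f_p(x)-F(x)|<\infty .
$$

Throughout, $x^\ast$ is any minimizer of $f_p$ on $\mathcal C$, and $\hat x$ is any minimizer of $F$ on $\mathcal C$. The following standard fact is all that we need about $F$.

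**Lemma 1.** *We have $f_p(\hat x)-f_p(x^\ast)\le2\Delta$.*

*Proof.* $f_p(\hat x)\le F(\hat x)+\Delta\le F(x^\ast)+\Delta\le f_p(x^\ast)+2\Delta$. ∎

## III. Continuous PWA Approximation of NLPs

The problem is to find constants $c>0$, independent of $F$, for which

$$
\|\hat x-x^\ast\|\le\frac{2\Delta}{c}+d. \tag{1}
$$

Theorem 3 of [1] asserts (1) with $c$ equal to

$$
c_1=\min_{j:\ \mathcal C_i\cap\mathcal C_j\ne\emptyset}\frac{a_i^T-a_j^T}{2},
\qquad i=\arg\max_q\operatorname{diam}(\mathcal C_q). \tag{2}
$$

For (2) to be a positive number, one must exclude $j=i$ and read the difference as a scalar, for instance through its norm. In the next example $n=1$, the indices $i$ and $j\neq i$ are unique, and $a_i-a_j>0$. The signed and the norm readings therefore coincide.

**Example 1.** The function

$$
\varphi_N(t)=\max_{k\in\mathcal I_N}\Big(kt-\frac{k(k-1)}2\Big)
$$

has slope $k$ on $[k-1,k]$ for $k\in\mathcal I_N$. Let $N\ge4$, $M=2(N+1)(N+2)$, $P=1$ and $\mathcal D=[0,N+2]$. Define

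$$
f(x)=\max\big\{\varphi_N(x),\ \varphi_N(N)+(N+2M)(x-N)\big\},\qquad F(x)=f(x)-(N+1)x .
$$

The subregions are the $N$ unit intervals and $[N,N+2]$. Hence $d=2$, $c_1=M$ and $\Delta=M/2$, and the claimed radius is $3$.

However, $f$ is strictly increasing, so $x^\ast=0$. The slopes of $F$ are negative on $[0,N]$ and positive on $[N,N+2]$, so $\hat x=N$. Thus $\|\hat x-x^\ast\|=N>3$, and the printed bound fails by an arbitrarily large factor.

The example works because the slope jump at the largest subregion says nothing about the growth of $f$ near $x^\ast$.

## IV. Theoretical Analysis

This section leads to the corrected bound in Theorem 1. We first settle which constants are admissible in (1). The two proofs are independent of each other, and each uses only Lemma 1.

**Proposition 1.** *Fix $f$, $p$, $x^\ast$ and $c>0$. Inequality (1) holds for all $F$ and all $\hat x$ if and only if*

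$$
c\le c_{\max}:=\min_{\substack{v\in\mathcal V\\ \|v-x^\ast\|>d}}\ \frac{f_p(v)-f_p(x^\ast)}{\|v-x^\ast\|-d}. \tag{3}
$$

*Proof.* Let $c\le c_{\max}$. Then every $v\in\mathcal V$ satisfies

$$
\|v-x^\ast\|\le d+\frac{f_p(v)-f_p(x^\ast)}{c}. \tag{4}
$$

Choose $q$ with $\hat x\in\mathcal C_q$, and write $\hat x=\sum_k\lambda_kv_k$ as a convex combination of points of $\mathcal V\cap\mathcal C_q$. Since $f_p=\ell_q$ on $\mathcal C_q$, averaging (4) and applying Lemma 1 gives

$$
\|\hat x-x^\ast\|\le\sum_k\lambda_k\|v_k-x^\ast\|\le d+\frac{f_p(\hat x)-f_p(x^\ast)}{c}\le d+\frac{2\Delta}{c}.
$$

Conversely, if $c>c_{\max}$, then some $v\in\mathcal V$ violates (4). Put

$$
\varepsilon=\tfrac12\big(f_p(v)-f_p(x^\ast)\big),\qquad F(x)=\max\{f(x),f_p(v)\}-\varepsilon .
$$

On $\mathcal C$ we have $-\varepsilon\le F-f_p\le\varepsilon$, with equality on the right at $x^\ast$, so $\Delta=\varepsilon$. The point $\hat x=v$ minimizes $F$ and violates (1). ∎

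We now correct (2). The constant remains half a slope jump between adjacent subregions. The jump is taken on leaving a subregion that contains $x^\ast$, in the direction away from $x^\ast$.

**Definition 1** (Corrected slope constant). Let

$$
c_\ast=\min\left\{\frac{a_j^T-a_i^T}{2}\,\frac{y-x^\ast}{\|y-x^\ast\|}\ \middle|\ x^\ast\in\mathcal C_i\setminus\mathcal C_j,\ \ y\in\mathcal C_i\cap\mathcal C_j\right\}, \tag{5}
$$

where the minimum is over $i$, $j$ and $y$. Let $d_\ast\le d$ be the largest diameter of a subregion containing $x^\ast$.

This constant is always positive. Indeed, $\ell_i(y)=\ell_j(y)$ gives

$$
(a_j-a_i)^T(y-x^\ast)=f_p(x^\ast)-\ell_j(x^\ast)>0,
$$

independently of $y$. For each of the finitely many pairs $(i,j)$, the minimum is therefore positive and is attained at a point of $\mathcal C_i\cap\mathcal C_j$ farthest from $x^\ast$. For $n=1$, the quantity minimized in (5) is simply $|a_i-a_j|/2$.

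Our main result follows.

**Theorem 1.** *Let $\mathcal C$ be convex, and let $F$ be any function with $\Delta=\sup_{\mathcal C}|f_p-F|<\infty$. For any minimizer $x^\ast$ of $f_p$ on $\mathcal C$ and any minimizer $\hat x$ of $F$ on $\mathcal C$,*

$$
\|\hat x-x^\ast\|\le\frac{\Delta}{c_\ast}+d_\ast . \tag{6}
$$

*In particular, (1) holds with $c=c_\ast$, and even with $c=2c_\ast$.*

*Proof.* Let $r=\|\hat x-x^\ast\|$. We may assume $r>d_\ast$, and we put $u=(\hat x-x^\ast)/r$. The segment from $x^\ast$ to $\hat x$ lies in $\mathcal C$, and along it $f_p$ is a convex PWA function of one variable.

Let $\ell_i$ be its first piece, ending at $y=x^\ast+su$ with $s>0$. Both $x^\ast$ and $y$ lie in $\mathcal C_i$, so $s\le d_\ast<r$. Hence a second piece $\ell_j$, of strictly larger slope, begins at $y$. It agrees with $\ell_i$ at $y$, so it lies strictly below $\ell_i$ at $x^\ast$. Thus $(i,j,y)$ is admissible in (5).

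Since $x^\ast$ is a minimizer, $a_i^Tu\ge0$, and therefore $a_j^Tu\ge2c_\ast$. Using Lemma 1, $f_p(\hat x)\ge\ell_j(\hat x)$ and $f_p(x^\ast)\le f_p(y)=\ell_j(y)$, we obtain

$$
2\Delta\ \ge\ \ell_j(\hat x)-\ell_j(y)\ =\ (r-s)\,a_j^Tu\ \ge\ 2c_\ast(r-d_\ast).\qquad∎
$$

## V. Case Study

We revisit the two approximations of the Eggholder function on $\mathcal C=[-330,-180]$ from [1, Sec. V-A]. We take the coefficients and the error level as printed there, read (2) with absolute values, and round the results.

### A. Case 1: Computing the Confidence Radius

The first approximation has $\Delta=19.9$ and is given by

$$
f_p(x)=\max\{-7.8x-2365.7,\ -0.9x-501.2,\ 6.1x+1176.1\}.
$$

Its breakpoints are $-270.22$ and $x^\ast=-239.61$. This gives $d=59.78$, $d_\ast=59.61$, $c_1=c_\ast=3.45$ and $c_{\max}=16.14$.

Since $c_1\le c_{\max}$, the printed bound is valid for this approximation. It evaluates to $71.32$, close to the value $70$ reported in [1]. Theorem 1 gives $65.38$, and Proposition 1 gives $62.25$.

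### B. Case 2: Meeting a Prescribed Radius

By Theorem 1, a radius $\chi$ is guaranteed whenever

$$
d_\ast<\chi\qquad\text{and}\qquad\Delta\le c_\ast(\chi-d_\ast).
$$

The diameter condition concerns only the subregions containing $x^\ast$, whereas (1) constrains all of them.

For the eight-piece approximation in [1], the minimizer $x^\ast=-255.28$ lies between the breakpoints $-270.04$ and $-241.64$. Here $d_\ast=14.76$ and $c_\ast=1.2$, while $d=44.5$ and $c_1=0.9$. The radius drops from $44.5+2.22\Delta$ to $14.76+0.83\Delta$.

### C. Discussion

The following points delimit the results.

- **Sharpness.** On $[0,2]$, take $f(x)=\max\{0,2c(x-1)\}$ and $F=\max\{\Delta,f-\Delta\}$ with $0<\Delta\le c$. For $x^\ast=0$ we have $c_\ast=c$ and $d_\ast=1$. The minimizer $\hat x=1+\Delta/c$ attains equality in (6).

- **Relation to the convexity modulus.** For convex $\mathcal C$, let $h_1(\gamma)$ be the infimum of $\frac12(f_p(v)+f_p(w))-f_p(\frac{v+w}2)$ over $v,w\in\mathcal C$ with $\|v-w\|=\gamma$. The argument of [1] needs
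$$
h_1(\gamma)\ge c(\gamma-d)\qquad\text{for } d<\gamma<\operatorname{diam}(\mathcal C) \tag{7}
$$
with $c=c_1$. This fails in Example 1, where $h_1(N)\le N(N+1)/4<M$. Our results also cover every $c$ for which (7) does hold. The value of $f_p$ at a midpoint is at least $f_p(x^\ast)$, so $f_p(x)-f_p(x^\ast)\ge2h_1(\|x-x^\ast\|)$. Together with (7), and continuity of $f_p$ for points at distance $\operatorname{diam}(\mathcal C)$, this gives $c_{\max}\ge2c$.

- **The direction in (5) is needed.** For $n\ge2$, even $c=\frac12\min_{i\ne j}\|a_i-a_j\|$ can fail in (1). On $[0,4]\times[0,1/96]$, take $f(x)=\varphi_5(x_1+96x_2)$ and $F(x)=f(x)-6x_1$. Then $c>48$, $\Delta=24$ and $d\le\sqrt5$, so (1) would give a radius below $1+\sqrt5$. But $x^\ast=(0,0)$ and $\hat x=(4,0)$.

- **Convexity of the region is needed in Theorem 1.** On $[-2,2]$, take $F=f=\min\{|x|,2|x|-1\}$. The region of $|x|$ is $[-2,-1]\cup[1,2]$. Its minimizers $\pm1$ are at distance $2$, although $\Delta=0$ and $d=1$.

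## VI. Conclusions

The confidence radius for a convex PWA segment rests on one observation. Moving away from a minimizer, one meets a breakpoint within one subregion diameter, and from there on the slope is at least the jump at that breakpoint. This proves the bound of [1] with a corrected constant and half the error term. The printed constant is not valid in general, and the threshold (3) decides exactly when it is.

A natural next step is to build the conditions on $d_\ast$ and $c_\ast$ into the fitting of the approximation.

## References

[1] L. Gharavi, C. Liu, B. De Schutter, and S. Baldi. Sensitivity analysis for piecewise-affine approximations of nonlinear programs with polytopic constraints. arXiv:2405.20387, 2024.

[2] H. Attouch and R. J.-B. Wets. Quantitative stability of variational systems II: A framework for nonlinear conditioning. *SIAM Journal on Optimization*, 3(2):359–381, 1993.

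[3] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[4] H. X. Phu. Minimizing convex functions with bounded perturbations. *SIAM Journal on Optimization*, 20(5):2709–2729, 2010.

[5] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[6] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359, 1993.

[7] M. V. Dolgopolik. Nonlocal error bounds for piecewise affine functions. arXiv:2210.02606, 2022.

[8] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.
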